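# Universality of Long-horizon Mean-Variance Equilibria under Almost Constant Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time-consistent mean-variance investor with constant risk aversion keeps a constant dollar amount in the stock of a Black-Scholes market with zero interest rate. We show that this prediction is lost at long horizons under arbitrarily small time and wealth dependent changes of the risk aversion. Prescribe any smooth positive feedback rule on a bounded range of dates and wealth levels. For all sufficiently long horizons there is a risk aversion, as close to the given constant as we wish in any $C^k$ norm, whose equilibrium coincides exactly with the rule on that range. The equilibrium is unique among bounded, piecewise regular feedback strategies. We also construct a single risk aversion, converging to the constant as the time to maturity grows, whose equilibria have every continuous nonnegative rule as a long-horizon limit point. The first result extends, in rescaled variables, to every power utility deviation-risk model with deviation exponent $\beta>1$ and a sufficiently large risk aversion coefficient.

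**Keywords:** mean-variance equilibrium, utility deviation-risk optimization, state dependent risk aversion, time-consistent HJB equation, inverse problem, turnpike.

**AMS MSC2010:** 49L20, 60H30, 91G10

## 1. Introduction

The variance of terminal wealth does not obey the tower property, so an investor who penalizes it disagrees with her future selves. The usual remedy is to look for an equilibrium among these selves, see Björk et al. [2]. For constant risk aversion, Basak and Chabakauri [1] find an explicit equilibrium. In a Black-Scholes market with zero interest rate it keeps a constant dollar amount in the stock. Björk et al. [3] solve the case of risk aversion inversely proportional to wealth. Gu et al. [9] embed both models in a utility deviation-risk model whose risk aversion is a general function of time and state, and derive a time-consistent Hamilton-Jacobi-Bellman (HJB) equation for it.

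In [9, Section 3.3] this freedom is used in reverse: the conditional mean of terminal wealth is prescribed, and a risk aversion that supports it is computed. This raises a question about the content of the theory. If the risk aversion is known up to a small error, what does the equilibrium condition say about the portfolio?

For expected utility the answer is reassuring. An optimal feedback rule must satisfy a nonlinear partial differential equation that does not involve the utility, see He and Huang [11]. If relative risk aversion lies between two constants, the optimal proportion lies between the two corresponding Merton proportions at every horizon, by the comparison theorem in Xia [17]. Under suitable conditions long horizons even erase differences between utilities, see the turnpike theorems in Guasoni et al. [10].

For time-inconsistent problems, the results we know concern a fixed horizon. Lei and Pun [15] prove local well-posedness of equilibrium HJB equations. Lü et al. [16] prove global well-posedness and continuous dependence on the data when the cost depends on the initial time. Desmettre [7] proves convergence of discrete equilibria near a given smooth one. These results leave open which restrictions on behaviour survive as the horizon grows.

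The main contribution of this paper is to show that, for smooth long positions on a bounded range of dates and wealth levels, no restriction survives.

- Every such rule is exactly the equilibrium on that range, for a sufficiently long horizon and a risk aversion arbitrarily close to a given constant (Theorem 2.2). The equilibrium is unique among bounded, piecewise regular strategies. Outside a fixed compact set it is uniformly close to the strategy of [1].
- A single, asymptotically constant risk aversion produces all continuous nonnegative rules as limits along sequences of horizons (Theorem 2.3).
- The first statement also holds, in rescaled variables, for the models of [3] and [9, Section 3.2] with $\beta>1$ and a large risk aversion coefficient (Theorem 2.4).

The perturbations depend on time as well as on wealth, and the horizons in our proof are very large. The theorems concern what can hold uniformly in the horizon. They are not statements about calibrated models.

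The mechanism is as follows. Later selves lean very slightly against changes in wealth, but do so over a very wide range of time scales. An extra dollar today then has almost no effect on expected terminal wealth, and the benefit that remains is almost exactly offset by extra variance. The early selves are nearly indifferent, so a small change in their risk aversion decides what they do.

In the proof we take the conditional mean as the free unknown and compute the strategy and the risk aversion from it. Prescribing an output and recovering the control is the idea of flatness in control theory [8]. Making an excursion to a state where a weak control becomes effective is in the spirit of Coron's return method [5]. The new step is an explicit excursion, Lemma 3.4, along which the implied risk aversion stays almost constant.

Other indeterminacy results use different sources of freedom. Boldrin and Montrucchio [4] obtain arbitrary policies by choosing the objective freely and discounting heavily. Krusell and Smith [13] obtain many equilibria of one infinite-horizon savings problem. Cui et al. [6] study the changing trade-off between mean and variance induced by the pre-commitment policy. Here the horizon is finite, the equilibrium is unique, and the preferences are almost fixed.

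Section 2 formulates the model and states the main results, and Section 3 proves them. Section 4 gives two examples, on control constraints and on nonexistence. Section 5 concludes. The Appendix contains the proofs of Proposition 2.1 and Lemma 3.3.

## 2. Model and Main Results

The market consists of cash with zero interest rate and a stock with $dS=S(\mu\,dt+\sigma\,dW)$, where $\mu,\sigma>0$ are constants. We choose the unit of time so that $\mu/\sigma=1$. In other units, $T$ below stands for the horizon multiplied by the squared Sharpe ratio.

If $\pi$ is the dollar amount in the stock, wealth satisfies $dX=\sigma\pi(dt+dW)$. As in [9], the self with $X(t)=w$ evaluates

$$
J=E_{t,w}\Big[\frac{X(T)^\alpha}{\alpha}\Big]-\lambda(t,w)\,\mathcal R_{t,w}[X(T)],\qquad \mathcal R[X]=E[X^\beta]-(E[X])^\beta. \tag{2.1}
$$

Fix $\gamma>0$. We consider two models. Each is written in terms of a normalized state $x\in\mathbb R$, a normalized position $\theta$ and a *relative risk tolerance* $\rho(t,x)>0$.

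**Model A** (mean-variance). Here $\alpha=1$, $\beta=2$, $w\in\mathbb R$, and

$$
\iota=0,\qquad x=2\gamma w,\qquad \pi=\frac{\theta}{2\gamma\sigma},\qquad \lambda=\frac{\gamma}{\rho(t,x)}.
$$

**Model B** (utility deviation-risk). Here $\alpha\le1$, $\alpha\ne0$, $\beta>1$, $w>0$, and

$$
\iota=\frac1{\beta(\beta-1)\gamma},\qquad x=\frac{\log w}{\iota},\qquad \pi=\frac{\iota w\theta}{\sigma},\qquad \lambda=\frac{\gamma\,w^{\alpha-\beta}}{\rho(t,x)}.
$$

In both models the normalized state has drift $\theta-\iota\theta^2/2$ and volatility $\theta$. For $\rho\equiv1$, Model A is the model of [1], with equilibrium $\theta\equiv1$. For $\rho\equiv1$, Model B is the model of [9, Section 3.2] with constant $\gamma$, and the equilibrium found there does not depend on $x$.

We use the following conventions.

**S1.** The control domain $\mathbb U$ for $\theta$ is a closed interval. In Theorems 2.2–2.4 it is $\mathbb R$ or $[0,\infty)$.

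**S2.** A strategy $\theta:[0,T]\times\mathbb R\to\mathbb U$ is *admissible* if it is bounded and piecewise regular. This means that $\theta$ is right-continuous in $t$, left-continuous at $T$, and that $[0,T]$ splits into finitely many intervals such that $\theta,\theta_t,\theta_x,\theta_{xx}$ have bounded continuous extensions to each closed strip.

**S3.** $C_b^\infty$ denotes the bounded smooth functions with all derivatives bounded. We write $\|f\|_k$ for the largest supremum norm of the derivatives of order at most $k$ in both variables. We write $|f|_k$ for the same norm in $x$ alone at a fixed time.

**Definition 2.1** Let $\theta^{h,c}$ equal the constant $c$ on $[t,t+h)$ and $\theta$ afterwards. An admissible $\theta$ is an *equilibrium* if, for all $t<T$, $x\in\mathbb R$ and $c\in\mathbb U$,

$$
\liminf_{h\downarrow0}\frac{J(t,x;\theta)-J(t,x;\theta^{h,c})}{h}\ge0 .
$$

This is the definition in [9]. In Model B the deviation is a constant proportion, so that wealth stays positive, compare [12].

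We now write the time-consistent HJB equation in normalized form. Given an admissible $\theta$, define $Z=(a,m,v)$ as follows. In Model A,

$$
2\gamma E[X(T)]=x+a,\qquad m=a,\qquad (2\gamma)^2\,Var[X(T)]=2v.
$$

In Model B,

$$
E[X(T)]=w(1+\iota a),\qquad E\Big[\frac{X(T)^\alpha}\alpha\Big]=w^\alpha\Big(\frac1\alpha+\iota m\Big),\qquad \mathcal R[X(T)]=\beta(\beta-1)\iota^2w^\beta v .
$$

Solutions of stochastic differential equations are differentiable in the initial state, with derivatives having bounded moments, see [14, Chapter 2]. Hence $Z,Z_x,Z_{xx}$ are bounded and continuous, and the Kolmogorov equations hold between the jump dates of $\theta$.

Put $\tau=T-t$, $D_p=\partial_x+p\iota$ and $L_p^c=cD_p+\frac12c^2D_p(D_p-\iota)$. The Kolmogorov equations become

$$
Z_\tau=F(\theta;Z),\qquad Z|_{\tau=0}=0, \tag{2.2}
$$

where

$$
\begin{aligned}
F_1(c;Z)&=L_1^ca+c,\\
F_2(c;Z)&=L_\alpha^cm+c+\tfrac12(\alpha-1)\iota c^2,\\
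F_3(c;Z)&=L_\beta^cv+\tfrac12c^2(1+\iota a)^{\beta-2}(1+D_1a)^2 .
\end{aligned}
$$

Define the Hamiltonian, which is quadratic in $c$, and its curvature by

$$
\mathcal H(c)=\rho F_2(c;Z)-F_3(c;Z),\qquad Q=-\mathcal H''.
$$

Apply Itô's formula on $[t,t+h]$ to the conditional expectations of $X(T)$, $X(T)^\alpha$ and $X(T)^\beta$, as in [9, (2.16)]. Away from the jump dates, the quotient in Definition 2.1 converges to a positive multiple of $\mathcal H(\theta(t,x))-\mathcal H(c)$. The multiple is $1/(2\gamma\rho)$ in Model A and $\iota w^\alpha/\rho$ in Model B. At these dates the equilibrium condition is therefore equivalent to

$$
\mathcal H(\theta(t,x))=\max_{c\in\mathbb U}\mathcal H(c). \tag{2.3}
$$

**Proposition 2.1** *In either model, let $\rho,\theta\in C_b^\infty([0,T]\times\mathbb R)$ have positive infima, and let $\theta$ take values in a compact subset of the interior of $\mathbb U$. If $\mathcal H'(\theta)=0$ and $\inf Q>0$, then $\theta$ is the unique admissible equilibrium.*

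Proof: See Appendix. □

We can now state the main results. Fix $T_0,R>0$, and let $\theta^*$ be any smooth positive function on a neighbourhood of $K=[0,T_0]\times[-R,R]$.

**Theorem 2.2** *Consider Model A with any $\gamma>0$. There is a compact set $K'$, depending only on $\theta^*$ and $K$, with the following property. For every $\varepsilon\in(0,1)$, every $k\in\mathbb N$ and all sufficiently large $T$, there is $\rho\in C_b^\infty([0,T]\times\mathbb R)$ such that:*

1. *$\|\rho-1\|_k\le\varepsilon$;*
2. *there is exactly one admissible equilibrium $\theta$, and it is smooth and positive;*
3. *$\theta=\theta^*$ on $K$, and $|\theta-1|\le\varepsilon$ outside $K'$.*

In the next theorem the investor is fixed and only the horizon varies.

**Theorem 2.3** *Consider Model A with any $\gamma>0$, and let $\varepsilon\in(0,1)$ and $k\in\mathbb N$. There is a smooth function $\varrho$ on $[0,\infty)\times\mathbb R$ such that:*

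1. *$\|\varrho-1\|_k\le\varepsilon$, and $\varrho(\tau,x)-1$ and all its derivatives tend to zero as $\tau\to\infty$, uniformly in $x$;*
2. *for every $T>0$, the problem with $\rho(t,x)=\varrho(T-t,x)$ has exactly one admissible equilibrium $\theta_T$;*
3. *every continuous function $[0,\infty)\times\mathbb R\to[0,\infty)$ is the locally uniform limit of $\theta_T$ along some sequence $T\to\infty$.*

**Theorem 2.4** *Consider Model B with any $\alpha\le1$, $\alpha\neq0$, and $\beta>1$. Let $\varepsilon\in(0,1)$ and $k\in\mathbb N$. For every sufficiently large $T$ there is $\gamma_0$ such that, for each $\gamma\ge\gamma_0$, conclusions 1–3 of Theorem 2.2 hold for some $\rho\in C_b^\infty([0,T]\times\mathbb R)$.*

**Remark 2.1** In Theorem 2.4, $\gamma_0$ depends on all the preceding data. The set $K$ and the derivatives of $\rho$ refer to $x=\iota^{-1}\log w$, which is the scale on which the investor's wealth moves in unit time. The assumption $\beta>1$ is essential: for $\beta=1$ the deviation term in (2.1) vanishes and $\lambda$ has no effect.

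## 3. Construction of the Equilibria

Until the proof of Theorem 2.4 we work in Model A. We write

$$
L^c=c\,\partial_x+\tfrac12c^2\partial_{xx}.
$$

Let $U$ be the conditional mean of the normalized terminal wealth, and let $V$ be half its conditional variance. Only their derivatives enter $\mathcal H$, so we may add constants to them. We may also shift the origin of $\tau$, and we let $\tau$ range over $\mathbb R$. Equations (2.2) and the Hamiltonian become

$$
U_\tau=L^\theta U,\qquad V_\tau=L^\theta V+\tfrac12\theta^2U_x^2,\qquad \mathcal H(c)=\rho L^cU-L^cV-\tfrac12c^2U_x^2. \tag{3.1}
$$

The solution of [1] is $\theta=\rho=1$, $U=x+\tau$, $V=\tau/2$.

### 3.1 Implied risk tolerance

We need a linear estimate whose constant does not depend on the length of the time interval.

**Lemma 3.1** *Let $\theta,\psi\in C_b^\infty([\tau_0,\tau_1]\times\mathbb R)$. For initial data in $C_b^\infty(\mathbb R)$, the equation $\phi_\tau=L^\theta\phi+\psi$ has a unique solution in $C_b^\infty$. It satisfies*

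$$
|\phi_x(\tau)|_j\le\exp\Big(C\int_{\tau_0}^{\tau}|\theta_x|_j\Big)\Big(|\phi_x(\tau_0)|_j+\int_{\tau_0}^{\tau}|\psi_x|_j\Big),
$$

*where $C$ depends only on $j$ and $\sup_\tau|\theta|_{j+1}$.*

Proof: Existence, uniqueness and smoothness follow from the Feynman-Kac formula and differentiation in the initial state [14, Chapter 2]. No ellipticity is needed. For $1\le i\le j+1$, the derivative $\phi^{(i)}=\partial_x^i\phi$ satisfies

$$
\phi^{(i)}_\tau=\tfrac12\theta^2\phi^{(i)}_{xx}+(\theta+i\theta\theta_x)\phi^{(i)}_x+\sum_{l=1}^ic_{il}\phi^{(l)}+\partial_x^i\psi,\qquad |c_{il}|\le C|\theta_x|_j .
$$

Treat the last two terms as a source, and apply the maximum principle and Grönwall's inequality. □

The equation then bounds the time derivatives of $\phi_x$ by its space derivatives and the derivatives of $\psi_x$.

**Definition 3.1** A smooth function $U$ on $\mathbb R^2$ is a *profile* if $U-x-\tau$ has compact support and

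$$
U_x>0,\qquad \mathcal D(U):=U_x^2+2U_\tau U_{xx}>0 .
$$

For a profile put

$$
G=\sqrt{\mathcal D(U)},\qquad \theta[U]=\frac{2U_\tau}{U_x+G}.
$$

With $\theta=\theta[U]$, direct substitution gives

$$
U_x+\theta U_{xx}=G,\qquad L^\theta U=\tfrac12\theta(U_x+G)=U_\tau. \tag{3.2}
$$

Thus $U$ solves the first equation of (3.1), and $\theta-1$ has compact support. Let $V=V[U]$ solve the second equation, with $V=\tau/2$ for all very negative $\tau$. Define the *implied risk tolerance*

$$
\rho[U]=\frac{V_x+\theta(V_{xx}+U_x^2)}{G}. \tag{3.3}
$$

Maturity can be placed at any value of $\tau$ below the support of $U-x-\tau$. Then $U$ and $V$ are, up to constants, the conditional mean and half variance generated by $\theta$.

**Lemma 3.2** *Let $U$ be a profile, and put $\theta=\theta[U]$ and $\rho=\rho[U]$.*

1. *$\mathcal H'(\theta)=0$, and $\inf Q>0$ on every bounded time interval.*
2. *The function $g=V-\tau/2$ satisfies $|\partial_\tau^i\partial_x^jg|\le C_{ij}(1+|\tau|+|x|)^{-(j+1)/2}$.*
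3. *Off the support of $U-x-\tau$ we have $\rho-1=g_x+g_{xx}$. Hence $\rho-1$ and all its derivatives vanish at infinity.*

Proof: The identity $\mathcal H'(\theta)=0$ follows from (3.2) and (3.3).

The function $N=V+U^2/2$ solves $N_\tau=L^\theta N$. So $N_x$ and $U_x$ solve the same linear equation, and their ratio $b=N_x/U_x=V_x/U_x+U$ satisfies

$$
b_\tau=\tfrac12\theta^2b_{xx}+\big(\theta+\theta\theta_x+\theta^2U_{xx}/U_x\big)b_x .
$$

Therefore $b_x$ is a bounded solution of a homogeneous linear equation with bounded coefficients, and initially $b_x=1$. By the maximum principle it has a positive lower bound on bounded time intervals. Using (3.2) and (3.3),

$$
Q=V_{xx}+U_x^2-\rho U_{xx}=U_x^2\,b_x/G.
$$

This proves the first statement.

The function $g$ solves $g_\tau=L^1g+\psi$, where $\psi=(L^\theta-L^1)g+\frac12(\theta^2U_x^2-1)$ is smooth and compactly supported. The Gaussian kernel of $L^1$ gives the second statement. The third follows from (3.3). □

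If $\rho[U]$ is positive, then $\theta[U]$ is thus an equilibrium for it. The next lemma shows that profiles generate every positive rule. It gives no control of $\rho[U]$, not even of its sign.

**Lemma 3.3** *Let $\theta^*$ be smooth and positive near a compact set in $\mathbb R^2$. There is a profile $U^\circ$ with $\theta[U^\circ]>0$ everywhere and $\theta[U^\circ]=\theta^*$ on that set.*

Proof: See Appendix. □

### 3.2 An excursion with almost constant risk tolerance

Suppose that the gradients of $U$ and $V$ vary slowly. In slow variables $(s,y)$ the second derivatives formally drop out, and (3.1) and (3.3) reduce to

$$
\Theta=\frac{\bar U_s}{\bar U_y},\qquad \bar V_s=\Theta\bar V_y+\tfrac12\bar U_s^2,\qquad \bar\rho=\frac{\bar V_y}{\bar U_y}+\bar U_s. \tag{3.4}
$$

We first study (3.4) on its own. Proposition 3.5 then makes the passage to (3.1) rigorous.

**Lemma 3.4** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\eta<1$ and $0<\nu\le c_0\eta$. There is a smooth function $\bar U$ on $\mathbb R^2$ such that*

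- *$\bar U-s-y$ has compact support in $\{|s|<2\}$, and $\bar U_y\ge\eta/2$;*
- *$\bar U=\eta(s+y)$ near the origin.*

*The functions defined by (3.4), with $\bar V=s/2$ for $s\le-2$, satisfy*

$$
|\Theta-1|+|\bar\rho-1|\le C_0\nu/\eta\ \text{ on }\mathbb R^2,\qquad \bar\rho(0,0)=1 .
$$

Proof: Choose a smooth $\chi:\mathbb R\to[\eta,1]$ equal to $\eta$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, with its first two derivatives bounded by an absolute constant. Put

$$
\xi=s+y,\qquad q=\xi^2+y^2,\qquad \Sigma=\chi(\nu\log q),\qquad \bar U=\xi\,\Sigma. \tag{3.5}
$$

The function $\Sigma$ equals $\eta$ near the origin and $1$ for $q\ge1$. For $\nu\le1$,

$$
|\Sigma_s|\le C\nu|\xi|/q,\qquad |\Sigma_y|\le C\nu/\sqrt q,\qquad |\Sigma_{ss}|\le C\nu/q .
$$

Hence

$$
|\bar U_s-\Sigma|+|\bar U_y-\Sigma|\le C\nu,\qquad |\bar U_{ss}|\le\frac{C\nu|\xi|}{\xi^2+y^2}. \tag{3.6}
$$

For small $c_0$ this gives $\bar U_y\ge\eta/2$ and $|\Theta-1|\le C\nu/\eta\le1/2$.

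Let $\mathcal T=\partial_s-\Theta\partial_y$. We have $\mathcal T\bar U=0$ and $\mathcal T\bar V=\bar U_s^2/2$. Differentiating both equations in $y$ gives $\mathcal T(\bar V_y/\bar U_y)=\Theta\bar U_{sy}$. Also $\mathcal T\bar U_s=\bar U_{ss}-\Theta\bar U_{sy}$. Adding, we obtain

$$
\mathcal T\bar\rho=\bar U_{ss},\qquad \bar\rho=1\ \text{ for }s\le-2. \tag{3.7}
$$

Along a characteristic of $\mathcal T$ we have $dy/ds=-\Theta\le-1/2$, and $\bar U$ equals a constant $\ell$. By (3.5), $|\ell|\le|\xi|\le|\ell|/\eta$ on this curve. If $\ell\ne0$, then (3.6) and (3.7) give

$$
|\bar\rho-1|\le\frac{2C\nu}{\eta}\int_{\mathbb R}\frac{|\ell|\,dy}{\ell^2+y^2}\le\frac{C'\nu}{\eta}.
$$

If $\ell=0$, the characteristic is the line $\xi=0$. There $\bar U_{ss}=0$, so $\bar\rho=1$ on the whole line. □

### 3.3 Inserting a profile into the excursion

**Proposition 3.5** *Let $U^\circ$ be a profile, $K_0\subset\mathbb R^2$ a compact set, $\varepsilon>0$ and $k\in\mathbb N$. There is a profile $U$ such that*

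$$
\theta[U]=\theta[U^\circ]\ \text{ on }K_0,\qquad \|\theta[U]-\theta[U^\circ]\|_k\le\varepsilon,\qquad \|\rho[U]-1\|_k\le\varepsilon,
$$

*with the norms taken over $\mathbb R^2$. If $\theta[U^\circ]>0$, we can take $\theta[U]>0$.*

Proof: Denote by $\theta^\circ,V^\circ,\rho^\circ,G^\circ$ the functions associated with $U^\circ$. Put $f=U^\circ-x-\tau$ and $g=V^\circ-\tau/2$. Fix $\eta,\nu$ as in Lemma 3.4. For small $\delta>0$ define

$$
U(\tau,x)=\delta^{-1}\bar U(\delta\tau,\delta x)+\eta f(\tau,x). \tag{3.8}
$$

Barred functions and $\Theta$ are evaluated at $(s,y)=(\delta\tau,\delta x)$. Constants below may depend on $\eta,\nu,U^\circ$ and the number of derivatives, but not on $\delta$. We call a function *slow* if it and all its derivatives in $(s,y)$ are bounded uniformly in $\delta$.

*Step 1: the strategy.* On a disc $\Omega_\delta$ about the origin, of radius proportional to $1/\delta$, we have $U=\eta U^\circ$. For small $\delta$ this disc contains $K_0$ and $\operatorname{supp}f$. Thus

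$$
\theta=\theta^\circ,\qquad G=\eta G^\circ\qquad\text{on }\Omega_\delta .
$$

Off $\operatorname{supp}f$ we have $U_\tau=\bar U_s$, $U_x=\bar U_y$ and $U_{xx}=\delta\bar U_{yy}$. So $U$ is a profile for small $\delta$, and there $G-\bar U_y$ and $\theta-\Theta$ are $\delta$ times slow functions. It follows that

$$
\|\theta-\theta^\circ\|_k\le C_0\nu/\eta+O(\delta). \tag{3.9}
$$

Moreover $\theta$, $U_x$ and $1/G$ are bounded with all their derivatives, uniformly in $\delta$.

We have $|\theta_x|_j=O(1)$ on a fixed bounded time interval and $|\theta_x|_j=O(\delta)$ at all other times. Hence, for every $j$,

$$
\int_{-2/\delta}^{2/\delta}|\theta_x|_j\,d\tau=O(1). \tag{3.10}
$$

*Step 2: the variance.* For $|\tau|\le2/\delta$ put

$$
\hat V=\delta^{-1}\bar V+\eta(1-\eta)f+\eta^2g,\qquad \psi=L^\theta\hat V+\tfrac12\theta^2U_x^2-\hat V_\tau .
$$

Since $\bar\rho(0,0)=1$, (3.4) gives

$$
\bar V_y(0,0)=\eta(1-\eta),\qquad \bar V_s(0,0)=\eta(1-\eta)+\eta^2/2.
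$$

On any fixed bounded neighbourhood of $\operatorname{supp}f$, Taylor's formula therefore gives

$$
\hat V=\text{const}+\eta(1-\eta)U^\circ+\eta^2V^\circ+O(\delta), \tag{3.11}
$$

with all derivatives. The function $\eta(1-\eta)U^\circ+\eta^2V^\circ$ solves the second equation of (3.1) exactly when $\theta=\theta^\circ$ and $U=\eta U^\circ$. So $\psi$ and all its derivatives are $O(\delta)$ on this neighbourhood.

Off $\operatorname{supp}f$ we have $g_\tau=L^1g$, and

$$
\psi=\Big[\theta\bar V_y+\tfrac12\delta\theta^2\bar V_{yy}+\tfrac12\theta^2\bar U_y^2-\bar V_s\Big]+\eta^2\Big[(\theta-1)g_x+\tfrac12(\theta^2-1)g_{xx}\Big].
$$

By (3.4) and Step 1, the first bracket is $\delta$ times a slow function. Its derivatives are thus $O(\delta^2)$.

The second bracket vanishes in $\Omega_\delta\setminus\operatorname{supp}f$. Outside $\Omega_\delta$, the derivatives of $\theta$ are $O(\delta)$. By Lemma 3.2, $g_x=O(\delta)$ and $g_{xx}=O(\delta^{3/2})$ there, and the same bounds hold for their derivatives. Therefore $\psi_x$ and all its derivatives are $O(\delta^{3/2})$ off $\operatorname{supp}f$.

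Combining the two regions,

$$
\int_{-2/\delta}^{2/\delta}|\psi_x|_j\,d\tau=O(\delta^{1/2}).
$$

The difference $\phi=V-\hat V$ vanishes at $\tau=-2/\delta$ and solves $\phi_\tau=L^\theta\phi+\psi$. By Lemma 3.1 and (3.10),

$$
V_x-\hat V_x=O(\delta^{1/2})\quad\text{with all derivatives, for }|\tau|\le2/\delta. \tag{3.12}
$$

*Step 3: the risk tolerance.* We claim that, uniformly on $|\tau|\le2/\delta$ and with all derivatives,

$$
\rho[U]=\bar\rho+\eta(\rho^\circ-1)+o(1)\qquad(\delta\to0). \tag{3.13}
$$

Near $\operatorname{supp}f$, equations (3.3), (3.11) and (3.12) give

$$
\rho[U]=\frac{\eta(1-\eta)G^\circ+\eta^2\rho^\circ G^\circ}{\eta G^\circ}+o(1)=1+\eta(\rho^\circ-1)+o(1).
$$

There $\bar\rho\to\bar\rho(0,0)=1$, so (3.13) holds. Off $\operatorname{supp}f$, equations (3.3) and (3.12) give

$$
\rho[U]=\bar\rho+\eta^2(g_x+\theta g_{xx})/\bar U_y+o(1).
$$

In $\Omega_\delta$ the middle term equals $\eta(g_x+g_{xx})=\eta(\rho^\circ-1)$. Outside $\Omega_\delta$, both this term and $\rho^\circ-1$ are $o(1)$ by Lemma 3.2. This proves (3.13).

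The derivatives of $\bar\rho(\delta\tau,\delta x)$ are $O(\delta)$. Hence, on $|\tau|\le2/\delta$,

$$
\|\rho[U]-1\|_k\le C_0\nu/\eta+\eta\|\rho^\circ-1\|_k+o(1). \tag{3.14}
$$

For $\tau\le-2/\delta$ we have $\rho[U]=1$. For $\tau\ge2/\delta$, the function $\rho[U]-1=V_x+V_{xx}$ solves $\phi_\tau=L^1\phi$. At $\tau=2/\delta$ it is bounded by $C_0\nu/\eta+o(1)$, and each of its space derivatives is $o(1)$. The maximum principle preserves these bounds, and the equation then controls the time derivatives. Thus (3.14) holds on $\mathbb R^2$.

Finally, choose $\eta$ so that $\eta\|\rho^\circ-1\|_k\le\varepsilon/3$. Next choose $\nu$ so that $C_0\nu/\eta\le\min(\varepsilon,1)/3$, and then take $\delta$ small. Estimates (3.9) and (3.14) give the required bounds. Positivity is preserved because $\theta=\theta^\circ$ on $\Omega_\delta$ and $\theta>1/2$ outside it. □

### 3.4 Proofs of the main theorems

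**Proof of Theorem 2.2.** Put $\tau=-t$. Apply Lemma 3.3 to $\theta^*(-\tau,x)$ on $K_0=[-T_0,0]\times[-R,R]$. Let $K'$ be the support of $U^\circ-x-\tau$, written in the variables $(t,x)$. It does not depend on $\varepsilon$ or $k$, and $\theta[U^\circ]=1$ outside it.

Let $U$ be given by Proposition 3.5. Take any $T>T_0$ such that $U-x-\tau$ is supported in $\{\tau>-T\}$, and set

$$
\theta(t,x)=\theta[U](-t,x),\qquad \rho(t,x)=\rho[U](-t,x).
$$

Conclusions 1 and 3 follow from Proposition 3.5. Conclusion 2 follows from Lemma 3.2 and Proposition 2.1. □

**Proof of Theorem 2.3.** Let $\theta_n^*$, $n\ge1$, run through the exponentials of the polynomials in $(t,x)$ with rational coefficients, each repeated infinitely often. Every continuous nonnegative function on $[0,\infty)\times\mathbb R$ is a locally uniform limit of a subsequence.

By Lemma 3.3 and Proposition 3.5 there are profiles $U_n=x+\tau+f_n$ with $\theta[U_n]>0$ and

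$$
\theta[U_n](-t,x)=\theta_n^*(t,x)\ \text{ on }[0,n]\times[-n,n],\qquad \|\rho[U_n]-1\|_{k+n}\le2^{-n-1}\varepsilon .
$$

Choose $l_n>n$ so that $f_n$ is supported in $|\tau|<l_n$. We select inductively $T_1>l_1$ and $T_n>T_{n-1}+l_{n-1}+l_n$, and put

$$
U^{(n)}=x+\tau+\sum_{i\le n}f_i(\tau-T_i,x).
$$

The supports of the summands are disjoint, so $U^{(n)}$ is a profile with positive strategy.

For $\tau\ge T_n-l_n$, this profile is a time translate of $U_n$ plus a constant. On this half-plane,

$$
\phi=V[U^{(n)}]-V[U_n](\,\cdot-T_n,\cdot)
$$

solves $\phi_\tau=L^\theta\phi$, where $\theta$ is the translate of $\theta[U_n]$. For $n=1$, $\phi$ is constant. For $n>1$, $\phi_x$ equals $V[U^{(n-1)}]_x$ at $\tau=T_n-l_n$. By Lemma 3.2 this tends to zero in every norm $|\cdot|_j$ as $T_n\to\infty$.

The integral $\int|\theta_x|_j\,d\tau$ is finite and independent of $T_n$. By Lemma 3.1, $\phi_x$ and its derivatives therefore tend to zero uniformly on the half-plane. By (3.3) we can choose $T_n$ so that

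$$
\|\rho[U^{(n)}]-1\|_{k+n}\le2^{-n}\varepsilon\qquad\text{on }\{\tau\ge T_n-l_n\}.
$$

For $\tau\le T_n-l_n$, the functions associated with $U^{(n)}$ and $U^{(n-1)}$ coincide. Hence $\rho[U^{(n)}]$ and $\theta[U^{(n)}]$ are eventually independent of $n$ on each bounded time interval. Call their limits $\varrho$ and $\vartheta$.

The last estimate gives conclusion 1. By Lemma 3.2 and Proposition 2.1, the unique equilibrium with horizon $T$ is $\theta_T(t,x)=\vartheta(T-t,x)$. Finally, $\theta_{T_n}=\theta_n^*$ on $[0,n]\times[-n,n]$, which gives conclusion 3. □

**Proof of Theorem 2.4.** Apply Theorem 2.2 with $\varepsilon/2$. Fix a resulting horizon $T$, strategy $\theta$ and risk tolerance $\rho_0$. Let $Z_\iota$ solve (2.2) with this same $\theta$ and with parameter $\iota\ge0$. At $\iota=0$ the system does not involve $\alpha$ or $\beta$, and it is the system of Model A.

Solve (2.2) in the order $a,m,v$. Each equation is then linear and uniformly parabolic, with coefficients and source in $C_b^\infty$ that converge with all derivatives as $\iota\to0$. Subtracting the equations, differentiating and applying the maximum principle shows that $Z_\iota\to Z_0$ in every norm $\|\cdot\|_j$ on $[0,T]\times\mathbb R$.

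At $\iota=0$ we have $\partial_cF_2(\theta;Z_0)=G$, which has a positive infimum. For small $\iota$ we may therefore define

$$
\rho_\iota=\frac{\partial_cF_3(\theta;Z_\iota)}{\partial_cF_2(\theta;Z_\iota)} .
$$

With this risk tolerance, $\mathcal H'(\theta)=0$. As $\iota\to0$, we have $\|\rho_\iota-\rho_0\|_k\to0$, and $Q$ converges uniformly to its value in Model A. So $\|\rho_\iota-1\|_k\le\varepsilon$ and $\inf Q>0$ for all small $\iota$, that is, for all large $\gamma$. Proposition 2.1 completes the proof. □

## 4. Examples

Both examples are set in Model A.

### 4.1 Control constraints and short positions

A glide path is a position that depends on time only. For such targets the construction respects a given control constraint, and the position may have either sign.

**Corollary 4.1** *Let the interior of $\mathbb U$ contain $1$ and the range of a smooth function $p:[0,T_0]\to\mathbb R$. Let $R>0$, $\varepsilon\in(0,1)$ and $k\in\mathbb N$. For all sufficiently large $T$ there is $\rho$ with $\|\rho-1\|_k\le\varepsilon$ that has an equilibrium equal to $p(t)$ on $[0,T_0]\times[-R,R]$. If $p>0$, this can be arranged with a unique admissible equilibrium.*

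Proof: Choose $\varphi\in C_c^\infty(\mathbb R)$ with $1+\varphi'(-t)=p(t)$ on $[0,T_0]$. We require $1+\varphi'$ to stay in the interior of $\mathbb U$, and to be positive if $p$ is. This is possible because $\varphi$ may return to zero arbitrarily slowly.

Let $\zeta:\mathbb R\to[0,1]$ be a smooth compactly supported function equal to $1$ on $[-1,1]$. For large $l>R$,

$$
U^\circ=x+\tau+\varphi(\tau)\zeta(x/l)
$$

is a profile. Its strategy is $1+\varphi'(\tau)\zeta(x/l)+O(1/l)$, and equals $1+\varphi'(\tau)$ for $|x|\le l$. Its range is therefore a compact subset of the interior of $\mathbb U$.

Apply Proposition 3.5 with an error small enough to preserve this property. Lemma 3.2 and (2.3) show that the resulting strategy is an equilibrium. If $p>0$, Proposition 2.1 gives uniqueness. □

For instance, take $\mathbb U=\mathbb R$ and $p\equiv-1$. An investor with almost constant risk aversion then shorts a stock with a positive premium throughout $[0,T_0]\times[-R,R]$. We do not claim uniqueness in this case.

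### 4.2 Nonexistence after a small jump

In [9, Theorem 3.2] the coefficient of risk aversion may jump in time, and an equilibrium still exists. Near constant risk aversion, an arbitrarily small jump can destroy existence once slight dependence on wealth is allowed.

**Corollary 4.2** *Let $\mathbb U=\mathbb R$ or $[0,\infty)$, and let $\varepsilon\in(0,1)$ and $k\in\mathbb N$. There are $T$ and $\rho$ for which no admissible equilibrium exists, where $\rho$ is smooth except for one jump in time and $\|\rho-1\|_k\le\varepsilon$ on each side of the jump.*

Proof: Take a small $f\in C_c^\infty(\mathbb R^2)$ with $f_{xx}(0,0)>0$, so that $U^\circ=x+\tau+f$ is a profile with positive strategy. Let $Q^\circ$ be its curvature. Construct $U$ by (3.8) with $\|\rho[U]-1\|_k\le\varepsilon/2$. By (3.11)–(3.13), at the origin

$$
Q=\eta^2Q^\circ+o(1),\qquad U_{xx}=\eta f_{xx}.
$$

Taking $\eta$ smaller if necessary, and then choosing $\nu$ and $\delta$, we obtain $Q-\frac\varepsilon2U_{xx}<0$ at the origin.

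Set $\rho=\rho[U]$ for $\tau\le0$ and $\rho=\rho[U]+\varepsilon/2$ for $0<\tau\le1$, with maturity at $\tau=-2/\delta$. Suppose that an admissible equilibrium exists. By Proposition 2.1 it equals $\theta[U]$ for $\tau<0$.

Its moments and their first two space derivatives are continuous across $\tau=0$. So its curvature at $(\tau,0)$ tends to $Q-\frac\varepsilon2U_{xx}<0$ as $\tau\downarrow0$. For small $\tau>0$ its Hamiltonian is then unbounded above, which contradicts (2.3). □

## 5. Conclusions

We have shown that almost constant risk aversion places no horizon-independent restriction on a smooth long position over a bounded range of dates and wealth levels. This holds although the equilibrium is unique in the admissible class, and although it stays close to the strategy of [1] outside a fixed compact set. One fixed investor approaches every continuous nonnegative rule as her horizon varies. The first conclusion also holds, in rescaled variables, for the utility deviation-risk models of [9] with $\beta>1$ and large $\gamma$.

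Three questions remain open. The first is whether the perturbation can be taken independent of time. The second is how long the horizon must be; the logarithmic cutoff in (3.5) makes ours at least exponentially large in $1/\varepsilon$. The third is which rules can arise in Model B when $\gamma$ is fixed and $\varepsilon\to0$.

## 6. Appendix

### 6.1 Proof of Proposition 2.1

Since $\mathcal H$ is strictly concave and $\mathcal H'(\theta)=0$, condition (2.3) holds and $\theta$ is an equilibrium. For uniqueness we use the first order condition to make the difference of two systems triangular at top order. A related cancellation is used in [7].

Let $\tilde\theta$ be another admissible equilibrium, with associated $\tilde Z$ and $\tilde{\mathcal H}$. Let $\tau_0\ge0$ be maximal such that $\tilde\theta=\theta$ for $0<\tau<\tau_0$, and suppose $\tau_0<T$. Put

$$
d=\tilde\theta-\theta,\qquad z=\tilde Z-Z,\qquad j=\rho z_2-z_3,\qquad r=|z|+|z_x| .
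$$

We have $z(\tau_0,\cdot)=0$. Letting $\tau\downarrow\tau_0$ in (2.3) for $\tilde\theta$, and using strict concavity of $\mathcal H$, gives $d(\tau_0+,\cdot)=0$. Hence $|d|\le Ch$ on $(\tau_0,\tau_0+h)$ for small $h$. On this interval $\tilde\theta$ is bounded away from zero and lies in the interior of $\mathbb U$, so $\tilde{\mathcal H}'(\tilde\theta)=0$.

The function $F(c;Z)$ is $\frac12c^2Z_{xx}$ plus a smooth function of $(c,Z,Z_x)$. In Model B we use here that $1+\iota a=E[X(T)]/w$ is bounded away from zero. Subtracting the two systems (2.2) gives

$$
z_\tau-\tfrac12\tilde\theta^2z_{xx}=F(\tilde\theta;Z)-F(\theta;Z)+O(r)=O(|d|+r). \tag{6.1}
$$

Multiply the first equality by the row vector $(0,\rho,-1)$. Since $\mathcal H(\tilde\theta)-\mathcal H(\theta)=-Qd^2/2$, we obtain

$$
j_\tau-\tfrac12\tilde\theta^2j_{xx}=-\tfrac12Qd^2+O(r)=O(h|d|+r). \tag{6.2}
$$

The first order condition for $\tilde\theta$ gives

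$$
0=\tilde{\mathcal H}'(\tilde\theta)=\mathcal H'(\tilde\theta)+\tilde\theta j_{xx}+O(r)=-Qd+\tilde\theta j_{xx}+O(r). \tag{6.3}
$$

Let $\|\cdot\|$ be the norm of $L^2(\omega\,dx)$, where $\omega=1/\cosh x$. Suppose that $\phi$ is bounded with bounded continuous $\phi_\tau,\phi_x,\phi_{xx}$, that $\phi(\tau_0)=0$, and that $\phi_\tau-\frac12\tilde\theta^2\phi_{xx}=\psi$. Testing with $\omega\phi-(\omega\phi_x)_x$ and using $|\omega'|\le\omega$ gives

$$
\|\phi(\tau)\|^2+\|\phi_x(\tau)\|^2+\int_{\tau_0}^\tau\|\phi_{xx}\|^2\le C\int_{\tau_0}^\tau\big(\|\phi\|^2+\|\phi_x\|^2+\|\psi\|^2\big).
$$

Apply this to (6.2), and use (6.3) and $\inf Q>0$. We get

$$
\int_{\tau_0}^\tau\|d\|^2\le Ch^2\int_{\tau_0}^\tau\|d\|^2+C\int_{\tau_0}^\tau\|r\|^2,
$$

with $C$ independent of small $h$. For small $h$ the first term on the right can be absorbed.

Applying the energy estimate to (6.1) now gives $\|r(\tau)\|^2\le C\int_{\tau_0}^\tau\|r\|^2$. By Grönwall's inequality $r=0$, and hence $d=0$, on $(\tau_0,\tau_0+h)$. This contradicts the choice of $\tau_0$. □

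### 6.2 Proof of Lemma 3.3

Extend $\theta^*$ from the given compact set $K_0$ to a smooth positive function $\theta$ on $\mathbb R^2$, with $\theta-1$ compactly supported in a strip $\tau_-<\tau<\tau_+$.

*Step 1: a solution with exponential growth.* For $A>0$ put $B=A+A^2/2$. Let $P=e^{Ax+B\tau}\Gamma$, where $\Gamma=1$ for $\tau\le\tau_-$ and

$$
\Gamma_\tau=\tfrac12\theta^2\Gamma_{xx}+(\theta+A\theta^2)\Gamma_x+\big(A\theta+\tfrac12A^2\theta^2-B\big)\Gamma .
$$

Then $P_\tau=L^\theta P$. The coefficient of $\Gamma$ has compact support, so $\Gamma$ lies between two positive constants.

The function $\Gamma-1$ solves a heat equation with constant drift and a smooth compactly supported source. Hence it vanishes at infinity in $\mathbb R^2$, with all its derivatives. All derivatives of $P$ thus grow at most exponentially, and the maximum principle applies to them. In particular $P_x>0$.

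*Step 2: $P_x+\theta P_{xx}>0$ for large $A$.* This is clear for $\tau\le\tau_-$. On the strip use the coordinate $z=\int_0^xdx'/\theta(\tau,x')$, in which

$$
P_\tau=\tfrac12P_{zz}+bP_z,\qquad b=1-\tfrac12\theta_x-z_\tau .
$$

The function $b$ is bounded with all its derivatives and does not depend on $A$. Let $C$ bound $|b_z|$ and $|b_{zz}|$, and put

$$
n(\tau)=(1+A)e^{-C(\tau-\tau_-)}-1 .
$$

Take $A$ so large that $n\ge\sup|\theta_x|$ on $[\tau_-,\tau_+]$. The function $\phi=P_{zz}-nP_z$ vanishes at $\tau_-$ and satisfies

$$
\phi_\tau=\tfrac12\phi_{zz}+b\phi_z+2b_z\phi+(b_{zz}+nb_z-n')P_z .
$$

The last term is nonnegative, because $n'=-C(1+n)$ and $P_z>0$. Hence $\phi\ge0$, and on the strip

$$
\theta(P_x+\theta P_{xx})=P_{zz}+(1-\theta_x)P_z\ge P_z>0 .
$$

For $\tau\ge\tau_+$, the function $P_x+P_{xx}$ solves $\phi_\tau=L^1\phi$ and so stays positive.

It follows that, on all of $\mathbb R^2$,

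$$
P_\tau>0,\qquad \mathcal D(P)=(P_x+\theta P_{xx})^2>0,\qquad \frac{2P_\tau}{P_x+\sqrt{\mathcal D(P)}}=\theta. \tag{6.4}
$$

*Step 3: reduction to linear growth.* Put $Y=\log P$. At infinity, $(Y_\tau,Y_x)\to(B,A)$ and $Y_{xx}\to0$. So $Y_\tau$ and $Y_x$ lie between two positive constants, and $\mathcal D(Y)>0$ outside a closed disc $K_1\supset K_0$.

Choose a smooth convex function $\Psi$ that equals the exponential near the interval $Y(K_1)$, with $\Psi'$ between two positive constants. Put $\tilde U=\Psi(Y)$. Near $K_1$ we have $\tilde U=P$. Outside $K_1$,

$$
\mathcal D(\tilde U)=\Psi'(Y)^2\,\mathcal D(Y)+2\Psi'(Y)\Psi''(Y)\,Y_\tau Y_x^2>0 .
$$

Thus $\mathcal D(\tilde U)>0$ everywhere, and $\tilde U_\tau,\tilde U_x\in[c_1,C_1]$ for some $0<c_1\le1\le C_1$. Moreover $\tilde U_{xx}\ge\Psi'(Y)Y_{xx}$, and the right side tends to zero at infinity.

*Step 4: compact support.* Let $r=\sqrt{\tau^2+x^2}$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\nu>0$ put

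$$
U^\circ=x+\tau+\chi_0(\nu\log r)\,(\tilde U-x-\tau).
$$

This equals $\tilde U$ for $r\le e^{1/\nu}$ and $x+\tau$ for $r\ge e^{2/\nu}$.

On the annulus between them, $|\tilde U-x-\tau|\le Cr$. The first and second derivatives of the cutoff are $O(\nu/r)$ and $O(\nu/r^2)$. Hence, uniformly on the annulus as $\nu\to0$,

$$
U^\circ_\tau,\ U^\circ_x\in[c_1-O(\nu),\,C_1+O(\nu)],\qquad U^\circ_{xx}\ge-o(1).
$$

For small $\nu$, therefore, $U^\circ$ is a profile with $U^\circ_\tau>0$, and so $\theta[U^\circ]>0$. Since $U^\circ=P$ near $K_0$, (6.4) gives $\theta[U^\circ]=\theta^*$ on $K_0$. □

## References

[1] Basak, S., Chabakauri, G. (2010) Dynamic mean-variance asset allocation, *Review of Financial Studies*, 23, 2970-3016.

[2] Björk, T., Khapko, M., Murgoci, A. (2017) On time-inconsistent stochastic control in continuous time, *Finance and Stochastics*, 21, 331-360.

[3] Björk, T., Murgoci, A., Zhou, X.Y. (2014) Mean-variance portfolio optimization with state-dependent risk aversion, *Mathematical Finance*, 24, 1-24.

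[4] Boldrin, M., Montrucchio, L. (1986) On the indeterminacy of capital accumulation paths, *Journal of Economic Theory*, 40, 26-39.

[5] Coron, J.-M. (2007) Control and Nonlinearity, American Mathematical Society.

[6] Cui, X., Li, D., Wang, S., Zhu, S. (2012) Better than dynamic mean-variance: time inconsistency and free cash flow stream, *Mathematical Finance*, 22, 346-378.

[7] Desmettre, S. (2026) Quantitative convergence of Markov equilibria for time-inconsistent controlled diffusions, arXiv:2610.18376.

[8] Fliess, M., Lévine, J., Martin, P., Rouchon, P. (1995) Flatness and defect of non-linear systems: introductory theory and examples, *International Journal of Control*, 61, 1327-1361.

[9] Gu, J.W., Si, S., Zheng, H. (2020) Constrained utility deviation-risk optimization and time-consistent HJB equation, *SIAM Journal on Control and Optimization*, 58, 866-894.

[10] Guasoni, P., Kardaras, C., Robertson, S., Xing, H. (2014) Abstract, classic, and explicit turnpikes, *Finance and Stochastics*, 18, 75-114.

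[11] He, H., Huang, C.F. (1994) Consumption-portfolio policies: an inverse optimal problem, *Journal of Economic Theory*, 62, 257-293.

[12] He, X.D., Jiang, Z.L. (2021) On the equilibrium strategies for time-inconsistent problems in continuous time, *SIAM Journal on Control and Optimization*, 59, 3860-3886.

[13] Krusell, P., Smith, A.A. (2003) Consumption-savings decisions with quasi-geometric discounting, *Econometrica*, 71, 365-375.

[14] Krylov, N.V. (1980) Controlled Diffusion Processes, Springer.

[15] Lei, Q., Pun, C.S. (2023) On the well-posedness of Hamilton-Jacobi-Bellman equations of the equilibrium type, arXiv:2307.01986.

[16] Lü, Q., Ma, B., Wang, H. (2026) Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

[17] Xia, J. (2011) Risk aversion and portfolio selection in a continuous-time model, *SIAM Journal on Control and Optimization*, 49, 1916-1937.
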